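\documentclass[11pt]{amsart}
\usepackage{a4wide,amssymb,mathtools,esint}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\g}{\mathsf{g}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Pot}{\mathrm{Pot}_N}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\mV}{\mathfrak{m}_V}
\newcommand{\ph}{\varphi}
\newcommand{\pmax}{\varphi^{\max}}
\newcommand{\pav}{\varphi^{\mathrm{av}}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diam}{diam}

\begin{document}
\title[The global maximum of the Coulomb gas potential]{The global maximum of the two-dimensional Coulomb gas potential across temperature regimes}
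\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We compute to leading order the maximum over the whole plane of the potential of a two-dimensional Coulomb gas of $N$ particles, for inverse temperatures $N^{-1+\varepsilon}\le\beta\ll(\log N)^2$. The confinement is $C^3$ and nondegenerate, and the droplet has a $C^{2,\alpha}$ boundary but may be disconnected. The maximum is asymptotic in probability to $\beta^{-1/2}\log N+\mathfrak m/\beta$, with an explicit constant $\mathfrak m\ge1$ depending on the confinement. The law of large numbers of Lambert, Lebl\'e and Zeitouni and of Peilen, proved for fixed $\beta$ and disks in the bulk, therefore holds on the whole plane when $(\log N)^{-2}\ll\beta\ll(\log N)^2$. We show that neither end of this window can be moved.

The proof exchanges particles between two distant disks and returns their charge by a transport. It uses neither local energy laws nor screening.
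\end{abstract}
\maketitle

\section{Introduction}

\subsection{The Model}
Let $\g(x)=-\log|x|$ and let $V:\R^2\to\R$ be a confinement potential. The Coulomb gas is the random configuration $X=(x_1,\dots,x_N)\in(\R^2)^N$ with law
\begin{equation}\label{gibbs}
d\PP(X)=\frac1{Z_{N,\beta}}e^{-\beta H(X)}\,dX,\qquad H(X)=\frac12\sum_{i\ne j}\g(x_i-x_j)+N\sum_{i}V(x_i).
\end{equation}
In this paper the inverse temperature $\beta=\beta_N$ may depend on $N$.

The \emph{equilibrium measure} $\mu$ is the probability measure minimizing $\frac12\iint\g(x-y)\,d\mu\,d\mu+\int V\,d\mu$, and its support $\Sigma$ is the \emph{droplet}. For a suitable constant $c_V$, the function
\[
\zeta=\g*\mu+V-c_V
\]
is nonnegative and vanishes on $\Sigma$; see \cite{ST97}. Our object of study is the \emph{potential}
\[
\Pot(z)=\sum_{i=1}^N\log|z-x_i|-N\int\log|z-x|\,d\mu(x).
\]
It is subharmonic off $\Sigma$, and harmonic near infinity, where it tends to $0$. Its maximum over $\R^2$ is therefore nonnegative and attained on $\Sigma$.

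\subsection{Main Results}
For fixed $\beta$ and a closed disk $A$ in the interior of $\Sigma$, the law of large numbers
\begin{equation}\label{LLN}
\frac{\sqrt\beta}{\log N}\,\sup_A\Pot\longrightarrow1\quad\text{in probability}
\end{equation}
was proved by Lambert, Lebl\'e and Zeitouni \cite{LLZ24} for quadratic $V$, and by Peilen \cite{Pei24} for regular $V\in C^5$ with connected droplet. We include the edge and the exterior of the droplet, allow several components, and let the temperature vary. A second term then appears, which depends on $V$.

Let $\Omega$ be the unbounded component of $\R^2\setminus\Sigma$, let $\omega$ be its harmonic measure seen from infinity, and set
\[
\mV(x)=1+\log\Delta V(x)-\int\log\Delta V\,d\omega,\qquad x\in\Sigma .
\]
Note that $\max_\Sigma\mV\ge1$. We write $o_\PP(a_N)$ for a random variable whose ratio to $a_N$ tends to $0$ in probability.

\begin{theo}\label{main}
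Let $V$ satisfy \textbf{(A1)}--\textbf{(A3)} of \S\ref{assump}. Suppose that $\beta\ge N^{-1+\varepsilon}$ for some $\varepsilon\in(0,1)$ and that $\beta=o((\log N)^2)$. Then for every open set $U$ meeting $\Sigma$,
\[
\sup_{U\cap\Sigma}\Pot=\frac{\log N}{\sqrt\beta}+\frac1\beta\sup_{U\cap\Sigma}\mV+o_\PP\Big(\frac{\log N}{\sqrt\beta}+\frac1\beta\Big).
\]
In particular,
\[
\frac{\max_{\R^2}\Pot}{\beta^{-1/2}\log N+\beta^{-1}\max_\Sigma\mV}\longrightarrow1\quad\text{in probability}.
\]
\end{theo}

At lower temperatures the maximum stops decreasing with $\beta$.

\begin{theo}\label{cold}
Let $V$ satisfy \textbf{(A1)}--\textbf{(A3)} and let $c_0>0$. There are constants $0<c<C$, depending on $V$ and $c_0$, such that if $\beta\ge c_0(\log N)^2$ then
\[
\PP\big(c\le\max_{\R^2}\Pot\le C\big)\longrightarrow1 .
\]
\end{theo}

By Theorem \ref{main}, the law \eqref{LLN} holds for every set $A\subset\R^2$ containing a disk inside $\Sigma$, provided that
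\[
(\log N)^{-2}\ll\beta\ll(\log N)^2 .
\]
For fixed $\beta$ and quadratic $V$, the cases $A=\Sigma$ and $A=\R^2$ were conjectured in \cite[\S1.5]{LLZ24}. For $A=\R^2$ both ends of the window are sharp, for every $V$ as above. Indeed \eqref{LLN} fails when $N^{-1+\varepsilon}\le\beta=O((\log N)^{-2})$ by Theorem \ref{main}, and when $\beta\gg(\log N)^2$ by Theorem \ref{cold}. When $\beta$ is exactly of order $(\log N)^2$ we obtain only the order of magnitude. We do not study lower order corrections.

\subsection{Assumptions}\label{assump}
\begin{enumerate}
\item[\textbf{(A1)}] \textbf{Growth and regularity.} $V\in C^3(\R^2)$ and $\liminf_{|x|\to\infty}V(x)/\log|x|>1$.
\item[\textbf{(A2)}] \textbf{Nondegeneracy.} $\Delta V>0$ on $\Sigma$, and $\zeta>0$ off $\Sigma$.
\item[\textbf{(A3)}] \textbf{Regular boundary.} $\Sigma$ is the closure of a bounded open set of class $C^{2,\alpha}$, for some $\alpha\in(0,1)$.
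\end{enumerate}
These are the hypotheses of \cite[Theorem 1]{Pei24}, except that $C^3$ replaces $C^5$ and $\Sigma$ need not be connected.

The measure $\mu$ has density $\frac1{2\pi}\Delta V\ind_\Sigma$, which we also call $\mu$. On $\Sigma$ it is Lipschitz and bounded below. The function $\zeta$ is $C^1$, vanishes on $\Sigma$, and solves $\Delta\zeta=\Delta V$ outside. By Schauder theory \cite[Ch.~6]{GT01} it is $C^{2,\alpha}$ up to $\partial\Sigma$ from the outside, with Hessian $\Delta V\,\mathbf n\otimes\mathbf n$ there, where $\mathbf n$ is the outer normal. Let $d(x)=\operatorname{dist}(x,\Sigma)$, and let $p$ be the point of $\Sigma$ nearest to $x$. Using also \textbf{(A1)} and \textbf{(A2)}, we get
\begin{equation}\label{zeta}
\nabla\zeta(x)=\Delta V(p)\,d(x)\,\mathbf n(p)+O(d(x)^{1+\alpha})\ \text{ just outside }\Sigma,\qquad \zeta\ge c\log(1+d^2)\ \text{ on }\R^2 .
\end{equation}

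\subsection{Connection with Literature}
The first result of the form \eqref{LLN} is Lambert's \cite{Lam20}, for the Ginibre ensemble. It was extended to matrices with i.i.d.\ entries in \cite{CL25}. Fisher--Hartwig asymptotics and convergence to Gaussian multiplicative chaos have since been obtained for normal and i.i.d.\ matrices \cite{BDHK25,CL26}. For general $\beta$, the works closest to ours are \cite{LLZ24,Pei24}. They rest on the local laws and free energy expansions of \cite{AS21,Ser23}, which hold away from the edge.

Coulomb gases with varying temperature are studied in \cite{AS21,Ser23,Tho25}, at low temperature in \cite{AR23}, and at intermediate temperature in \cite{PPT25}, which includes a concentration bound for the potential. The term $\mV/\beta$ is the one suggested by the mean in the central limit theorems of \cite{LS18,BBNY19}.

Several of our tools are borrowed. The use of changes of variables goes back to \cite{Joh98}, and in the plane to \cite{LS18,BBNY19}. The idea of bounding their first order term by making a large perturbation appears in \cite{LS18,Ser23}. Lemma \ref{one} is a variant of Ameur's argument with Lagrange polynomials \cite{Ame21}. Moving several particles at once and weighing energy against entropy is in the spirit of Thoma's isotropic averaging \cite{Tho24}. In \S\ref{anchor} we use a boundary transport as in \cite{LS18,Pei24}, together with the commutator estimate of \cite{LS18,RS24}. The main new step is the exchange of Lemma \ref{exch}.

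\subsection{Proof Structure and Outline of Paper}
For $z\in\Sigma$, let $Y_z$ be the first variation of the free energy along a transport which carries one unit of charge away from $z$. A change of variables shows that $(Y_z)$ is nearly a centered, log-correlated Gaussian field. The difficulty is to compare it with $\Pot$.

To do so, we move $K$ particles from a small disk at $z$ to a small disk at $z'$, and undo the displacement of charge by a transport. The terms of order $K^2\log N$ in the energy cancel. As the move cannot be very favorable, the quantity $\Pot(z)-Y_z-\beta^{-1}\log\mu(z)$, locally averaged or maximized, is nearly independent of $z$. The transport needs only a cone inside $\Sigma$ with vertex $z$. Hence $z'$ may lie on the edge, and $z,z'$ may lie in different components.

Section \ref{sec2} states three propositions and deduces the theorems from them. Section \ref{sec3} proves the comparison just described. Section \ref{sec4} finds the maximum of $(Y_z)$ and the remaining additive constant.

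\section{Proof of the Main Theorems}\label{sec2}

\subsection{Infrastructure}
From now on $\beta\ge N^{-1+\varepsilon}$ and $N$ is large. Constants $c,C$ and those implied by $\lesssim$ and $O(\cdot)$ depend only on $V$, unless a proof fixes further parameters. We write $\D(x,t)$ for an open disk and $\fint$ for an average. We identify $X$ with $\sum_i\delta_{x_i}$, write $X(f)=\sum_if(x_i)$, and set
\[
\ph=\Pot,\qquad \nu=X-N\mu,\qquad S=\max\ph,\qquad r=N^{-1/2}.
\]
Thus $\Delta\ph=2\pi\nu$. We often use that $\Delta f\ge-CN$ implies $f(x)\le\fint_{\D(x,t)}f+CNt^2$.

\subsubsection*{Regular configurations}
Let $m$ be the uniform probability density on $\D(0,r)$, and put $v=\ph*m$ and $u=v*m$. We say that $X$ is \emph{$\Lambda$-regular}, and write $X\in\Reg(\Lambda)$, if $S-v\le\Lambda$ on $\R^2$. In that case $0\le S\le\Lambda$, $|v|\le\Lambda$ and $\fint_{\D(x,r)}|\ph|\le2\Lambda$ for all $x$. Since $2\pi\nu(f)=\int\ph\,\Delta f$, it follows that
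\begin{equation}\label{fl}
|\nu(f)|\lesssim\Lambda\int\sup_{\D(x,r)}|\Delta f|\,dx
\end{equation}
for all $f\in C^2$ with $\nabla^jf=O(|x|^{-j})$ at infinity, $j=0,1,2$.

\subsubsection*{Scales}
Put
\[
L=\frac{\log N}{\sqrt\beta},\qquad K=\Big\lceil\sqrt{\beta^{-1}\log N}\,\Big\rceil,\qquad \Lambda_*=C_*\Big(1+L+\frac{\log N}\beta\Big).
\]
The large constant $C_*$ is fixed at the end of Section \ref{sec3}, and the constants in that section do not depend on it. Call $\Lambda$ \emph{admissible} if $\Lambda=2^j\Lambda_*\le N^{1-5\varepsilon/6}$ for an integer $j\ge0$. For such $\Lambda$ define
\[
M=\min(\Lambda,N^{\varepsilon/6}),\quad n=\Lambda M^3,\quad s=r\sqrt\Lambda,\quad \ell=r\sqrt n,\quad \eta=K\log\Lambda+\sqrt{K/\beta}+\Lambda/M .
\]
Then $K^2\le\Lambda$, $1/\beta\le\Lambda$, $s/\ell=M^{-3/2}$ and $\ell\le N^{-\varepsilon/6}\le1/M$. By the choice of $C_*$, we may assume that $M$ exceeds any given constant.

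Let $\Z$ be a maximal $\ell/2$-separated subset of $\Sigma$, so that $|\Z|\lesssim N$. Let $\Z^\circ=\{z\in\Z:\D(z,2\ell)\subset\Sigma\}$. Every point of $\Sigma$ is within $C\ell$ of $\Z^\circ$. For $z\in\Z^\circ$, let $\chi_z$ be a smooth nonincreasing function of $|x-z|$ which equals $1$ on $\D(z,(1-1/M)\ell)$, is supported in $\D(z,\ell)$, and satisfies $|\nabla^j\chi_z|\lesssim(M/\ell)^j$ for $j\le2$. Set
\[
\pmax(z)=\max_{\Sigma\cap\overline{\D}(z,\ell)}\ph\quad(z\in\Z),\qquad \pav(z)=\frac{\mu(\chi_z\ph)}{\mu(\chi_z)}\le\pmax(z)\quad(z\in\Z^\circ).
\]

\subsubsection*{The field $Y$}
For a compactly supported $C^1$ vector field $\psi$, define
\[
Y(\psi)=\sum_i\psi(x_i)\cdot\nabla_{x_i}H-\frac1\beta X(\dv\psi).
\]
By \textbf{(A3)} we can fix $R\in(0,1)$ with two properties. First, $\Sigma$ contains a disk of radius $50R$. Second, for each $z\in\Sigma$ there is a unit vector $e_z$ such that the cone $\{z+te:0<t\le4R,\ |e|=1,\ |e-e_z|\le\frac12\}$ lies in the interior of $\Sigma$.

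Let $\vartheta_z$ be a fixed smooth probability density on the unit circle, rotated so as to be supported in $\{|e-e_z|\le\frac12\}$. Let $\mathsf k$ be smooth and nondecreasing, with $\mathsf k=0$ on $[0,3]$ and $\mathsf k=1$ on $[4,\infty)$. For $\ell\le a\le b\le R$ put
\[
E_z^{a,b}(z+x)=\vartheta_z\Big(\frac x{|x|}\Big)\Big[\mathsf k\Big(\frac{|x|}a\Big)-\mathsf k\Big(\frac{|x|}b\Big)\Big]\frac x{|x|^2},\qquad \psi_z^{a,b}=\frac{E_z^{a,b}}{N\mu(z)} .
\]
Then
\begin{equation}\label{divE}
\dv E_z^{a,b}=\sigma_z^a-\sigma_z^b,\qquad N\mu\psi_z^{a,b}=E_z^{a,b}+O(\ind_{\D(z,4b)}),
\end{equation}
where $\sigma_z^a$ is a probability density of size $O(a^{-2})$ supported in $\{3a\le|x-z|\le4a\}$. Finally, let $\psi_z=\psi_z^{\ell,R}$ and $Y_z=Y(\psi_z)$.

\medskip
In the next three propositions $\Lambda=\Lambda_*$.

\begin{prop}\label{decomp}
With probability tending to one, $X$ is $\Lambda$-regular, all particles satisfy $d(x_i)\le d_N:=C\sqrt{(1+1/\beta)N^{-1}\log N}$, and there is a number $\Theta=\Theta(X)$ such that
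\begin{align*}
\pmax(z)&\le\Theta+\beta^{-1}\log\mu(z)+Y_z&&\text{for all }z\in\Z,\\
\pav(z)&\ge\Theta+\beta^{-1}\log\mu(z)+Y_z-C\eta&&\text{for all }z\in\Z^\circ.
\end{align*}
\end{prop}

\begin{prop}\label{gauss}
Let $\beta=o((\log N)^2)$. Then $\E[|Y_z|\ind_{\Reg(\Lambda)}]\lesssim K$ for all $z\in\Z$, and $\max_\Z|Y_z|\le L+o_\PP(L)$. If also $\beta\ge(\log N)^{-3}$, then $\max_{\Z\cap\D_0}Y_z\ge L-o_\PP(L)$ for every fixed disk $\D_0$ whose closure lies in the interior of $\Sigma$.
\end{prop}

\begin{prop}\label{const}
There is a continuous function $\varpi$, supported in $\Sigma$ and with $\int\varpi=1$, such that for $\beta=o((\log N)^2)$,
\[
\int\ph\,\varpi=\frac1\beta\Big(1+\int_\Sigma\varpi\log\mu-\int\log\mu\,d\omega\Big)+o_\PP(L+1/\beta).
\]
\end{prop}

\subsection{Proof of Theorem \ref{main}}
Write $B=L+1/\beta$, and note that $L\to\infty$. We first check that $\eta=o(B)$.
\begin{itemize}
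\item Since $\Lambda\lesssim B\log N$, we have $\Lambda/M\le1+\Lambda N^{-\varepsilon/6}=o(B)$.
\item Since $K\le1+L/\sqrt{\log N}=o(L)$, we have $\sqrt{K/\beta}=o(B)$.
\item Since $\Lambda\lesssim L^2$, we have $K\log\Lambda\lesssim(1+L/\sqrt{\log N})\log L$. This is $o(L)$ if $L\le(\log N)^3$. Otherwise $1/\beta=L^2/(\log N)^2\ge L^{4/3}$, and it is $o(1/\beta)$.
\end{itemize}

Next we find $\Theta$, working on the event of Proposition \ref{decomp}. For $z\in\Z^\circ$, the function $\pmax(z)-\ph$ is nonnegative on $\D(z,\ell)$ and has $\chi_z\mu$-average $O(\eta)$. Its integral over $\D(z,\ell/2)$ is therefore $O(\eta\ell^2)$. Let $\Sigma'$ be the set of points of $\Sigma$ at distance at least $3\ell$ from $\partial\Sigma$. For $x\in\Sigma'$, the nearest point $z(x)$ of $\Z$ lies in $\Z^\circ$. By the first bound of Proposition \ref{gauss},
\[
\int_{\Sigma'}\big|\ph-\Theta-\beta^{-1}\log\mu\big|\lesssim\eta+\frac\ell\beta+\int_{\Sigma'}|Y_{z(x)}|\,dx=o_\PP(B).
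\]
Regularity gives $\int_{\Sigma\setminus\Sigma'}|\ph|\lesssim\Lambda\ell\le\eta$. Hence
\[
\int\ph\,\varpi=(1+O(\ell))\Theta+\beta^{-1}\int_\Sigma\varpi\log\mu+o_\PP(B).
\]
Comparing with Proposition \ref{const}, we obtain $\Theta+\beta^{-1}\log\mu=\beta^{-1}\mV+o_\PP(B)$ uniformly on $\Sigma$.

The upper bound follows from the first inequality of Proposition \ref{decomp}, the bound on $\max|Y_z|$, and the continuity of $\mV$.

For the lower bound fix $\delta>0$. Choose a disk $\D_0$, with closure in the interior of $U\cap\Sigma$, on which $\mV\ge\sup_{U\cap\Sigma}\mV-\delta$. Then
\[
\sup_{U\cap\Sigma}\ph\ge\max_{\Z\cap\D_0}\pav\ge\frac1\beta\Big(\sup_{U\cap\Sigma}\mV-\delta\Big)+\max_{\Z\cap\D_0}Y_z-o_\PP(B).
\]
For those $N$ with $\beta\ge(\log N)^{-3}$, the last maximum is at least $L-o_\PP(L)$. For the others, both it and $L$ are $o_\PP(1/\beta)$. Since $\delta$ is arbitrary, the theorem follows. \qed

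\subsection{Proof of Theorem \ref{cold}}
Here $\Lambda_*$ is bounded, so the upper bound is contained in Proposition \ref{decomp}. For the lower bound, it suffices to show that for fixed $\Lambda$ no sequence of $\Lambda$-regular configurations with $N\to\infty$ has $S\to0$. Suppose that one does, and let $h=S-\ph\ge0$.

Let $G$ be the Green function of $\Omega$ with $G=\log|x|+O(1)$ at infinity, extended by $0$. It is $C^{2,\alpha}$ up to $\partial\Omega$, and $|\nabla G|\ge c$ there by Hopf's lemma. For $t>0$, the function $f=\int_0^G\min(\tau/t,1)\,d\tau$ is, up to a constant, the convolution of $\log|\cdot|$ with the probability density $(2\pi t)^{-1}|\nabla G|^2\ind_{0<G<t}$. Since $f\ge0$ vanishes on $\Sigma$, we have $\nu(f)\ge0$. So $h$ has mean at most $S$ for this density, and $\int_{\Omega\cap\{d<t\}}h\lesssim St$ for small $t$.

Choose $T_N\to\infty$ with $ST_N^2\to0$ and $T_Nr\to0$. There are at least $c/(T_Nr)$ disjoint disks of radius $T_Nr$ centered on $\partial\Omega$. For one of them, with center $p_N$,
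\[
r^{-2}\int_{\Omega\cap\D(p_N,T_Nr)}h\lesssim ST_N^2\longrightarrow0 .
\]
By regularity and \eqref{fl}, the functions $h(p_N+r\,\cdot)$ are bounded in $L^1_{\rm loc}$ and their Laplacians have locally bounded mass. Along a subsequence, $p_N\to p$ and these functions converge in $L^1_{\rm loc}$. With $\mathbf n=\mathbf n(p)$, the limit $h_\infty$ vanishes on $\{x\cdot\mathbf n>0\}$ and satisfies
\[
\Delta h_\infty=2\pi\big(\mu(p)\ind_{x\cdot\mathbf n<0}-X_\infty\big),
\]
where $X_\infty$ is a locally finite sum of Dirac masses. By \eqref{fl}, every disk of radius $Cr\sqrt\Lambda$ inside $\Sigma$ contains a particle, so $X_\infty\ne0$.

On the other hand, $h_\infty-\pi\mu(p)(x\cdot\mathbf n)^2\ind_{x\cdot\mathbf n<0}$ is harmonic off a discrete set and vanishes on a half-plane. It therefore vanishes almost everywhere, which forces $X_\infty=0$. This is a contradiction. \qed

\section{Main Technical Estimate}\label{sec3}
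This section proves Proposition \ref{decomp}. Throughout, $\Lambda$ is any admissible value.

\subsection{A Priori Bounds}
We write $[f]_A$ for the $C^{1/2}$ seminorm of $f$ on $A$.

\begin{lem}\label{count}
Fix $C_1\ge1$ and let $X\in\Reg(C_1\Lambda)$. With constants depending also on $C_1$:
\begin{enumerate}
\item[(a)] $X(\D(x,t))\lesssim Nt^2+\Lambda$, and $(X+N\mu)(f)\lesssim N\int\sup_{\D(x,s)}f\,dx$ for $f\ge0$.
\item[(b)] $|\nu(f)|\lesssim Ns^{1/2}\int[f]_{\D(x,2s)}\,dx$ if $f$ is locally $C^{1/2}$ and behaves at infinity as in \eqref{fl}.
\item[(c)] If $x\in\Sigma$ and $\ell/2\le t\le\ell$, then $X(\D(x,t))\le(1+C/M)\pi N\mu(x)t^2$. If also $\D(x,t)\subset\Sigma$, then $X(\D(x,t))\ge(1-C/M)\pi N\mu(x)t^2$.
\end{enumerate}
\end{lem}
\begin{proof}
The first bound in (a) is \eqref{fl} for a bump function at scale $\max(t,r)$. The second follows by averaging over disks of radius $s$, since $\Lambda=Ns^2$.

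For (b), let $f_s$ be a smooth mollification of $f$ at scale $s$. Then $|f-f_s|(x)+s^2|\Delta f_s|(x)\lesssim s^{1/2}[f]_{\D(x,s)}$. Apply (a) to $|f-f_s|$ and \eqref{fl} to $f_s$.

For (c), apply \eqref{fl} to cutoffs whose transition layer has width $\ell/M\ge r$. The fluctuation is $O(\Lambda M)=O(n/M^2)$, and $\mu$ varies by $O(\ell)=O(1/M)$ on $\Sigma\cap\D(x,2\ell)$.
\end{proof}

\begin{lem}\label{one}
With probability at least $1-1/N$, the following holds for all $t\ge r$ and $b\ge0$. If for each $i$ there is $y_i\in\Sigma$ with $|y_i-x_i|\le d(x_i)+t$ and $\ph(y_i)\ge S-b$, then
\[
\sup_{\R^2}(S-v)+\max_iN\zeta(x_i)\lesssim1+b+\log\frac tr+\frac{\log N}\beta .
\]
\end{lem}
\begin{proof}
Let $\ph_i=\ph-\log|\cdot-x_i|$, which does not depend on $x_i$. By the maximum principle, its maximum $S_i$ is attained at a point $y\in\Sigma$. Given the other particles, $x_i$ has density proportional to $e^{\beta w_i}$, where $w_i=\ph_i-N\zeta$.

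Near $\Sigma$ we have $\Delta w_i\ge-CN$. Jensen's inequality on $\D(y,r)$ therefore gives $\int e^{\beta w_i}\ge\pi r^2e^{\beta(S_i-C)}$. On $\{w_i\le S_i-\tau\}$ we have $w_i\le S_i-\tau/2-N\zeta/2$, and $\int e^{-\beta N\zeta/2}\le C$ by \eqref{zeta}. Hence
\[
\PP\big(w_i(x_i)\le S_i-\tau\big)\lesssim Ne^{\beta(C-\tau/2)}.
\]
Take $\tau=C'(1+\beta^{-1}\log N)$ with $C'$ large. Then with probability at least $1-1/N$, for all $i$,
\[
\ph_i(x_i)-N\zeta(x_i)\ge S_i-\tau\ge\ph(y_i)-\log|y_i-x_i|-\tau .
\]
By \eqref{zeta} and Bernoulli's inequality, $\log(1+d/r)\le C+N\zeta/2$. Consequently
\[
0\le\fint_{\D(x_i,2r)}(S-\ph)\le S-\ph_i(x_i)-\log r+C\le b+\log\frac tr-\frac N2\zeta(x_i)+\tau+C .
\]
This bounds $N\zeta(x_i)$. It also bounds $S-v$ on $\overline\D(x_i,r)$, where $S-v\le4\fint_{\D(x_i,2r)}(S-\ph)$. Outside these disks $v$ is bounded and superharmonic, so its minimum is attained on one of them.
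\end{proof}

\subsection{Expansion Along a Transport}
Let $\mathcal V(T)$ be the set of smooth vector fields $\psi$, compactly supported in the interior of $\Sigma$, such that for some $z,z'\in\Sigma$,
\[
|\nabla^j\psi|\le\frac TN\rho^{-1-j}\quad(j=0,1,2),\qquad\text{where }\rho(x)=\ell+\min(|x-z|,|x-z'|).
\]
A linear combination of fields $\psi^{a,b}_z$ with at most two centers lies in $\mathcal V(T)$, with $T$ a constant times the sum of the absolute values of the coefficients. If $T\le\Lambda$, then $|\nabla\psi|\le M^{-3}$, so $\Phi=\mathrm{id}+\psi$ is a diffeomorphism. We let it act on each particle, and define
\begin{gather*}
\mathcal R_\psi(X)=e^{-\beta(H(\Phi X)-H(X))}\prod_i\det\nabla\Phi(x_i),\\
Q(\psi,\psi')=N^2\mathcal C\big(\dv(\mu\psi),\dv(\mu\psi')\big),\qquad \mathcal C(f,f')=\iint\g(x-y)f(x)f'(y)\,dx\,dy .
\end{gather*}
We abbreviate $Q(\psi)=Q(\psi,\psi)$. By a change of variables, for every event $\mathcal A$,
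\begin{equation}\label{cov}
\E[\mathcal R_\psi\ind_{\mathcal A}]=\PP(\Phi(\mathcal A)).
\end{equation}

\begin{lem}\label{transport}
Fix $C_1\ge1$. If $X\in\Reg(C_1\Lambda)$ and $\psi\in\mathcal V(T)$ with $T\le\Lambda$, then
\[
\log\mathcal R_\psi=-\beta Y(\psi)-\tfrac\beta2Q(\psi)+O(\beta T^2M^{-1/2}),
\]
with a constant depending also on $C_1$.
\end{lem}
\begin{proof}
Identify $\R^2$ with $\mathbb C$ and put $q(x,y)=(\psi(x)-\psi(y))/(x-y)$. For $j,k\le2$,
\begin{equation}\label{q}
|\nabla_x^j\nabla_y^kq|\lesssim\frac T{N\rho(x)\rho(y)}\min(\rho(x),|x-y|)^{-j}\min(\rho(y),|x-y|)^{-k}.
\end{equation}
Indeed, if $|x-y|\le\rho(x)/2$, then $\rho(x)$ and $\rho(y)$ are comparable and we use the mean value theorem. Otherwise $|x-y|\gtrsim\max(\rho(x),\rho(y))$, and we bound the two terms of $q$ separately.

\emph{Step 1: Taylor expansion.} Under $\Phi$, the interaction of a pair changes by $-\log|1+q|=-\re q+\frac12\re q^2+O(|q|^3)$. Lemma \ref{count}(a) gives $X(\rho^{-3})\lesssim N/\ell$ and $X(\rho^{-4})\lesssim N/\ell^2$. So the third order terms in $H(\Phi X)$, including those from $V$, total $O(T^3/n)$. The logarithm of the Jacobian is $X(\dv\psi)+O(T^2/n)$. Since $T\le\Lambda$ and $1/\beta\le\Lambda$,
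\[
\log\mathcal R_\psi=-\beta Y(\psi)-\tfrac\beta2H''+O(\beta T^2M^{-3}),\qquad H''=\frac12\sum_{i\ne j}\re q(x_i,x_j)^2+NX(\nabla^2V[\psi,\psi]).
\]
Substituting $X=N\mu+\nu$, we get
\begin{equation}\label{hess}
H''=N^2\Big(\frac12\iint\re q^2\,d\mu\,d\mu+\int\nabla^2V[\psi,\psi]\,d\mu\Big)+N\nu(W)+\frac12\iint_{x\ne y}\re q^2\,d\nu\,d\nu,
\end{equation}
where $W(x)=\int\re q(x,y)^2d\mu(y)+\nabla^2V(x)[\psi(x),\psi(x)]$.

\emph{Step 2: the deterministic term.} Let $\mathcal Bf(x)=\mathrm{p.v.}\!\int f(y)(x-y)^{-2}dy$. In the interior of $\Sigma$ we have $V=c_V-\g*\mu$, and so $\nabla^2V[e,e]=\pi\mu|e|^2-\re(e^2\mathcal B\mu)$ for $e\in\mathbb C$. This cancels the terms of $q^2$ containing $\psi(x)^2$. The first term of \eqref{hess} is thus
\[
N^2\Big(\pi\int|\mu\psi|^2-\re\int\mu\psi\,\mathcal B(\mu\psi)\Big),
\]
which equals $Q(\psi)$ after two integrations by parts. The same cancellation gives
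\[
W=\pi\mu|\psi|^2+\re\big[\mathcal B(\mu\psi^2)-2\psi\,\mathcal B(\mu\psi)\big].
\]

\emph{Step 3: the linear term.} Suppose that $f\in C^1_c$ satisfies $|f|+\rho|\nabla f|\le\rho^{-k}$, with $k\in\{1,2\}$. Split $f$ smoothly into a part supported in $\D(x,\rho(x)/2)$ and a part vanishing on $\D(x,\rho(x)/4)$. We use the Schauder estimate for the first part, and the size of the kernel for the second. This yields
\[
\sup_{\D(x,\rho(x)/8)}|\mathcal Bf|+\rho(x)^{1/2}[\mathcal Bf]_{\D(x,\rho(x)/8)}\lesssim\rho(x)^{-k}+\int\frac{\rho(y)^{-k}\,dy}{\max(\rho(x),\rho(y))^2}.
\]
The right side is $O(\rho^{-1})$ for $k=1$ and $O(\rho^{-2}\log(2\rho/\ell))$ for $k=2$. Hence $[W]_{\D(x,2s)}\lesssim(T/N)^2\rho^{-5/2}\log(2\rho/\ell)$. By Lemma \ref{count}(b),
\[
N|\nu(W)|\lesssim T^2(s/\ell)^{1/2}=T^2M^{-3/4}.
\]

\emph{Step 4: the quadratic term.} Split $\re q^2$ with a smooth cutoff in $x-y$ at scale $s$. By \eqref{q} and Lemma \ref{count}(a), the part with $|x-y|\le2s$ contributes at most $C(T/N)^2\Lambda N\int\rho^{-4}\lesssim T^2\Lambda/n$. To the part with $|x-y|\ge s$ we apply \eqref{fl} in each variable. By \eqref{q} it contributes at most
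\[
C\Lambda^2\frac{T^2}{N^2}\Big[\Big(\int\rho^{-4}\Big)^2+s^{-2}\int\rho^{-4}\Big]\lesssim\frac{T^2\Lambda}n=T^2M^{-3}.\qedhere
\]
\end{proof}

\begin{lem}\label{covar}
For $\ell\le a,a'\le b\le R$ and $z,z'\in\Sigma$,
\[
Q(\psi_z^{a,b},\psi_{z'}^{a',b})=\log_+\frac b{\max(a,a',|z-z'|)}+O(1).
\]
If $|z-z'|\ge10b$, the left side is $O(b/|z-z'|)$.
\end{lem}
\begin{proof}
We have $\mathcal C(\dv F,\dv F')=2\pi\langle PF,PF'\rangle_{L^2}$, where $P$ is the orthogonal projection onto gradients. Moreover $|PE_z^{a,b}|=\frac1{2\pi}|\nabla\g*(\sigma_z^a-\sigma_z^b)|\lesssim1/|x-z|$. So by \eqref{divE} the left side equals
\[
\mathcal C(\sigma_z^a-\sigma_z^b,\sigma_{z'}^{a'}-\sigma_{z'}^b)+O(b).
\]
The first claim follows from $\mathcal C(\sigma_z^a,\sigma_{z'}^{a'})=-\log\max(a,a',|z-z'|)+O(1)$. For the second, note that $\g(x-y)=\g(z-z')+O(b/|z-z'|)$ on the supports.
\end{proof}

Apply Lemma \ref{transport} and \eqref{cov} to $-\psi$. For $\psi\in\mathcal V(T)$ and $T\le\Lambda$, we get
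\begin{equation}\label{laplace}
\E\big[e^{\beta Y(\psi)}\ind_{\Reg(C_1\Lambda)}\big]\le\exp\big(\tfrac\beta2Q(\psi)+C\beta T^2M^{-1/2}\big).
\end{equation}
Since $Q(\psi_z)\le\frac12\log N+C$ and $\beta^{-1/2}\le\Lambda/\log N$, it follows that
\begin{equation}\label{tail}
\E\big[e^{\lambda\sqrt\beta\,Y_z}\ind_{\Reg(\Lambda)}\big]\lesssim N^{\lambda^2/4}\qquad\text{for }|\lambda|\le4 .
\end{equation}

\subsection{The Exchange}
We first find many particles which are cheap to remove.

\begin{lem}\label{cheap}
Let $X\in\Reg(\Lambda)$ and $z\in\Z^\circ$. There is a set $\mathcal I$ of particles in $\D(z,\ell)$ with
\[
|\mathcal I|-K\ge(1-C/M)\pi n\mu(z),\qquad\frac1{|\mathcal I|}\sum_{i\in\mathcal I}u(x_i)\le\pav(z)+C\Lambda/M .
\]
\end{lem}
\begin{proof}
With $\chi=\chi_z$, write
\[
X\big(\chi\,(u-\pav(z))\big)=\nu(\chi u)-\pav(z)\,\nu(\chi)+N\int\ph\,\big((\chi\mu)*m*m-\chi\mu\big).
\]
The second term is $O(\Lambda^2M)$ by \eqref{fl}, and the third is $O(n\Lambda Mr/\ell)$. In the first we may replace $\chi u$ by $(\chi v)*m$, again at cost $O(n\Lambda Mr/\ell)$. Then
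\[
2\pi\,\nu\big((\chi v)*m\big)=\int\chi v\Delta v=\frac12\int v^2\Delta\chi-\int\chi|\nabla v|^2\le C\Lambda^2M .
\]
Both $\Lambda^2M$ and $n\Lambda Mr/\ell=n\sqrt{\Lambda/M}$ are at most $n\Lambda/M$. Also $X(\chi)\gtrsim n$ by Lemma \ref{count}(c). Therefore $X(\chi\,(u-\pav(z)-C\Lambda/M))\le0$.

Since $\chi=\int_0^1\ind_{\chi>\lambda}\,d\lambda$, the same inequality holds with $\ind_{\chi>\lambda}$ in place of $\chi$, for some $\lambda\in(0,1)$. Take $\mathcal I=\{i:\chi(x_i)>\lambda\}$. Its size is bounded below by Lemma \ref{count}(c), and $K\le n/M^3$.
\end{proof}

\begin{lem}[Exchange]\label{exch}
With probability tending to one, the following holds for every admissible $\Lambda$ such that $X\in\Reg(\Lambda)$. For all $z\in\Z^\circ$ and $z'\in\Z$,
\begin{equation}\label{exineq}
\pmax(z')-Y_{z'}-\beta^{-1}\log\mu(z')\le\pav(z)-Y_z-\beta^{-1}\log\mu(z)+C\eta .
\end{equation}
\end{lem}
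\begin{proof}
We may assume that $|z-z'|\ge10R$. In general there is $z''\in\Z^\circ$ at distance at least $10R$ from both points, and we chain two inequalities using $\pav(z'')\le\pmax(z'')$.

Define $t_0$ and $\kappa$ by
\[
Nt_0^2=K+\sqrt{K/\beta},\qquad\kappa=\frac K{Nt_0^2}+\frac{C_2}M,
\]
where $C_2$ is a large constant chosen in Step 4. Then $r\le t_0\le\ell/2$, $\kappa\le2$, and $Nt_0^2+\kappa/\beta\lesssim\eta$. Let $w=\ph-N\zeta$ and $\D=\D(z,\ell)$. Fix for now a disk $\D'\subset\D(z',2\ell)$ of radius $t\ge t_0/2$. In Steps 1 and 2, $X$ is $\Lambda$-regular.

\emph{Step 1: the transport.} Let $\psi=K(\psi_{z'}-\psi_z)\in\mathcal V(CK)$ and $\Phi=\mathrm{id}+\psi$. The map $\Phi$ fixes every point of $\D(z,2\ell)\cup\D(z',2\ell)$. By Lemmas \ref{transport} and \ref{covar},
\begin{equation}\label{ex1}
\log\mathcal R_\psi=-\beta K(Y_{z'}-Y_z)-\beta K^2\log(1/\ell)+O(\beta K^2).
\end{equation}
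Let $\ph'$, $u'$, $w'$ be the functions associated with $\Phi X$. Take $x\in\D(z,2\ell)\cup\D(z',2\ell)$, and put $f_x(y)=\psi(y)\cdot\nabla_y\log|y-x|$. On the support of $\psi$ we have $|y-x|\gtrsim\rho(y)$. Taylor's formula and \eqref{fl} therefore give
\[
\ph'(x)-\ph(x)=X(f_x)+O(K^2/n)=N\mu(f_x)+O(K).
\]
Using \eqref{divE} and integrating by parts, we find
\begin{equation}\label{ex2}
\ph'-\ph=\begin{cases}-K\log(1/\ell)+O(K)&\text{on }\D(z,2\ell),\\ +K\log(1/\ell)+O(K)&\text{on }\D(z',2\ell).\end{cases}
\end{equation}

\emph{Step 2: moving $K$ particles.} Let $I$ be an ordered $K$-tuple of distinct indices with $x_i\in\D$ for $i\in I$, and let $y=(y_i)_{i\in I}\in(\D')^K$. Let $X^{I,y}$ be obtained from $\Phi X$ by replacing $x_i$ with $y_i$ for each $i\in I$. Put $w_I=w'+\sum_{i\in I}\g(\cdot-x_i)$. Up to a constant, $-w_I$ is the potential created by $NV$ and the particles of $\Phi X$ not in $I$. With all indices in $I$,
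\[
H(X^{I,y})-H(\Phi X)=\sum_iw_I(x_i)-\frac12\sum_{i\ne j}\g(x_i-x_j)-\sum_iw_I(y_i)+\frac12\sum_{i\ne j}\g(y_i-y_j).
\]
Let $\g_r=\g*m*m$, so that $\g_r\le\g$ and $\g_r\le\log(1/r)+C$. Since $\Delta w_I\ge-CN$ near $\D$, we have $w_I(x_i)\le u'(x_i)+\sum_j\g_r(x_i-x_j)+C$. The first two terms are thus at most
\[
\sum_iu'(x_i)+\frac{K(K+1)}2\log\frac1r+CK^2 .
\]
The disks $\D$ and $\D'$ are at distance of order one. So the mean of the last two terms over $y$ is at most
\[
-K\fint_{\D'}w'+\frac{K(K-1)}2\log\frac1r+CK^2 .
\]
Now average also over the tuples $I$ drawn from the set $\mathcal I$ of Lemma \ref{cheap}, and use \eqref{ex2}. The mean of $H(X^{I,y})-H(\Phi X)$ is then at most
\begin{equation}\label{ex3}
K\Big(\pav(z)-\fint_{\D'}w+C\frac\Lambda M\Big)-2K^2\log\frac1\ell+K^2\log\frac1r+CK^2 .
\end{equation}
The logarithmic terms in \eqref{ex1} and \eqref{ex3} add up to an energy $K^2\log(\ell/r)\le2K^2\log\Lambda$. Define
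\[
\mathcal W(X)=\mathcal R_\psi(X)\sum_I\int_{(\D')^K}e^{-\beta(H(X^{I,y})-H(\Phi X))}\,dy,
\]
where the sum is over all ordered $K$-tuples of distinct particles in $\D$. By Jensen's inequality,
\begin{equation}\label{ex4}
\mathcal W\ge\big[(1-C/M)\pi n\mu(z)\cdot\pi t^2\big]^Ke^{\beta K\Gamma},\qquad\Gamma:=\fint_{\D'}w-Y_{z'}-\pav(z)+Y_z-C\eta .
\end{equation}

\emph{Step 3: entropy.} Let $\mathcal A$ be the event that $X\in\Reg(\Lambda)$ and
\begin{equation}\label{sparse}
X(\D')\le(1+2\kappa)\pi N\mu(z')t^2 .
\end{equation}
For fixed $I$, the map $(X,y)\mapsto(X^{I,y},(x_i)_{i\in I})$ is injective, with Jacobian $\prod_j\det\nabla\Phi(x_j)$. In its image, the second component lies in $\D^K$ and the particles indexed by $I$ lie in $\D'$. For $X\in\mathcal A$, the new configuration has $X(\D')+K\le(1+C\kappa)\pi N\mu(z')t^2$ particles in $\D'$. Changing variables and summing over $I$, we obtain
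\[
\E[\mathcal W\ind_{\mathcal A}]\le\big[\pi\ell^2\,(1+C\kappa)\pi N\mu(z')t^2\big]^K .
\]
With \eqref{ex4} this gives $\E[e^{\beta K\Gamma}\ind_{\mathcal A}]\le[(1+C\kappa)\mu(z')/\mu(z)]^K$. Recall that $\log N\le\beta K^2$. By Markov's inequality, outside an event of probability $N^{-10}$,
\begin{equation}\label{ex5}
X\in\mathcal A\quad\Longrightarrow\quad\Gamma\le\beta^{-1}\log\frac{\mu(z')}{\mu(z)}+C\eta .
\end{equation}
Restrict $\D'$ to have center in $N^{-2}\mathbb Z^2$ and radius in $N^{-2}\mathbb Z$. There are then $O(N^9)$ choices of $(\Lambda,z,z',\D')$. So \eqref{ex5} holds for all of them with probability tending to one.

\emph{Step 4: choosing $\D'$.} Let $y_0\in\Sigma\cap\overline\D(z',\ell)$ be a point with $w(y_0)=\ph(y_0)=\pmax(z')$. Let $t$ be the least radius $t\ge t_0$ such that
\[
X(\D(y_0,t))\le(1+\kappa)\pi N\mu(z')t^2 .
\]
If $C_2$ is large enough, then $t\le\ell/2$ by Lemma \ref{count}(c), and $\Delta V\le2\pi(1+\kappa)\mu(z')$ on $\D(z',2\ell)$. Since $\Delta w=2\pi X-N\Delta V$, the mean of $w$ on the circle of radius $t'\le t$ about $y_0$ is
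\[
w(y_0)+\int_0^{t'}\Big(X(\D(y_0,\tau))-\frac N{2\pi}\int_{\D(y_0,\tau)}\Delta V\Big)\frac{d\tau}\tau .
\]
The expression in parentheses is at least $-CN\tau^2$ for $\tau<t_0$, and is nonnegative for $t_0\le\tau<t$. Hence $\fint_{\D(y_0,t)}w\ge\pmax(z')-CNt_0^2$.

Finally, choose a disk $\D'\subset\D(y_0,t)$ from the family of Step 3, changing the center and radius by $O(N^{-2})$. It satisfies \eqref{sparse}, because $\kappa\ge1/M$. The average of $w$ over a disk is $O(N/r)$-Lipschitz in the center and radius here, so it changes by $o(1)$. Now \eqref{ex5} gives \eqref{exineq}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{decomp}]
Use \eqref{tail} with $\lambda=\pm4$ and a union bound. With probability tending to one, $\max_\Z|Y_z|\le2L$ for every admissible $\Lambda$ such that $X\in\Reg(\Lambda)$. We work on this event and on those of Lemmas \ref{one} and \ref{exch}.

First apply Lemma \ref{one} with $b=0$, $t=\diam\Sigma$, and every $y_i$ a maximum point of $\ph$. By \eqref{zeta} we get $d(x_i)\le d_N$. We also get that $X$ is $C(1+1/\beta)\log N$-regular. In particular $X\in\Reg(\Lambda)$ for the largest admissible $\Lambda$.

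Suppose now that $X\in\Reg(\Lambda)$ for some admissible $\Lambda$. Since $S=\max_\Z\pmax$, inequality \eqref{exineq} shows that $\pmax(z)\ge S-b$ for all $z\in\Z^\circ$, with $b=4L+C/\beta+C\eta$. So Lemma \ref{one} applies with this $b$ and $t=C\ell$. It gives
\[
\sup(S-v)\lesssim\frac{\Lambda_*}{C_*}+\eta\le\frac\Lambda{C_*}+\sqrt\Lambda\log\Lambda+\Lambda^{3/4}+\frac\Lambda M .
\]
We fix $C_*$ so large that this implies $X\in\Reg(\Lambda/2)$. By descending induction, $X\in\Reg(\Lambda_*)$. The proposition follows from \eqref{exineq} for $\Lambda=\Lambda_*$, with $\Theta$ the maximum of its left side over $z'\in\Z$.
\end{proof}

\section{The Gaussian Field and the Additive Constant}\label{sec4}
In this section $\Lambda=\Lambda_*$ and $\beta=o((\log N)^2)$, so that $\Lambda$ and $M$ tend to infinity.

\subsection{Proof of Proposition \ref{gauss}}
The moment bound follows from \eqref{tail} with $\lambda=\pm(\log N)^{-1/2}$. For $1<x\le2$, taking $\lambda=\pm2x$ gives $\PP(\Reg(\Lambda),\,|Y_z|>xL)\lesssim N^{-x^2}$. A union bound proves the second claim.

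For the lower bound we use a truncated second moment, in the form used in \cite{Ber17}. Now $\beta\ge(\log N)^{-3}$, so $\Lambda\lesssim(\log N)^4$, $M=\Lambda$ and $\ell=\Lambda^2r=N^{-1/2+o(1)}$. Fix $0<\gamma<2$ and $0<\theta<\delta<1/4$. Put
\[
b=N^{-\delta},\qquad\xi_z^a=\sqrt\beta\,Y(\psi_z^{a,b}),\qquad\xi_z=\xi_z^\ell .
\]

\emph{Step 1: Laplace transforms.} Let $\psi$ be a combination of at most three fields $\psi_z^{a,b}$, with at most two centers and with coefficients in $[-3,3]$. We claim that for a suitable constant $C_1$ and $\mathcal A=\Reg(C_1\Lambda)$, uniformly in $\psi$,
\begin{equation}\label{exact}
\E\big[e^{\sqrt\beta\,Y(\psi)}\ind_{\mathcal A}\big]=(1+o(1))\,e^{Q(\psi)/2}.
\end{equation}
We have $\beta^{-1/2}\psi\in\mathcal V(T)$ with $T=C/\sqrt\beta$. Let $\Phi=\mathrm{id}-\beta^{-1/2}\psi$. By Lemma \ref{transport}, \eqref{cov} and Proposition \ref{decomp}, it suffices to show that $X\in\Reg(\Lambda)$ implies $\Phi^{-1}X\in\mathcal A$.

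The map $\Phi^{-1}$ moves $x_j$ by at most $CT/(N\rho(x_j))\le r$, and $|\nabla(\g*m)(x)|\lesssim1/(r+|x|)$. So $v(x)$ changes by at most
\[
\frac{CT}N\sum_{x_j\in\Sigma}\frac1{\rho(x_j)(r+|x-x_j|)}\lesssim\frac{T\Lambda}{N\ell r}+T\int_{d(y)\le1}\frac{dy}{\rho(y)(s+|x-y|)}\lesssim T\log N\lesssim\Lambda .
\]
Here we treated the particles in $\D(x,s)$ separately, and used Lemma \ref{count}(a) and Cauchy--Schwarz. Since $S\le\sup v+C$ for every configuration, \eqref{exact} follows.

\emph{Step 2: first moment.} Let $\mathcal E_z$ be the event that
\[
|\xi_z^a-\gamma\log(b/a)|\le\theta\log N\qquad\text{for all }a=2^k\ell\le b,\ k\ge0 .
\]
Put $\mathsf e_z=\exp(\gamma\xi_z-\frac{\gamma^2}2Q(\psi_z^{\ell,b}))\ind_{\mathcal A}$. Let $J$ be the average of $\mathsf e_z\ind_{\mathcal E_z}$ over $z\in\Z\cap\D_0$. By \eqref{exact} and Lemma \ref{covar}, $\E\,\mathsf e_z\to1$ and
\[
\E\big[\mathsf e_z\,e^{\pm\theta(\xi_z^a-\gamma\log(b/a))}\big]\lesssim(b/a)^{\theta^2/2}\le N^{\theta^2/4}.
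\]
Hence $\E[\mathsf e_z\ind_{\mathcal E_z^c}]\lesssim N^{-3\theta^2/4}\log N$, and $\E J\to1$.

\emph{Step 3: second moment.} For $t\ge\ell$, the proportion of pairs with $|z-z'|\le t$ is $O(t^2)$. If $|z-z'|\ge\sqrt b$, then $\E[\mathsf e_z\mathsf e_{z'}]=1+o(1)$ by Lemma \ref{covar}. If $b/2\le|z-z'|<\sqrt b$, then $\E[\mathsf e_z\mathsf e_{z'}]\lesssim1$, and these pairs contribute $O(b)$ to $\E J^2$.

If $|z-z'|<b/2$, let $a$ be the least number $2^k\ell\ge|z-z'|$ with $k\ge0$. Lemma \ref{covar} gives
\[
Q\big(\psi_z^{\ell,b}-\psi_z^{a,b}+\psi_{z'}^{\ell,b}\big)=\log(a/\ell)+\log(b/\ell)+O(1).
\]
Since $\ind_{\mathcal E_z}\le N^{\gamma\theta}(b/a)^{\gamma^2}e^{-\gamma\xi_z^a}$, we obtain $\E[\mathsf e_z\mathsf e_{z'}\ind_{\mathcal E_z}]\lesssim N^{\gamma\theta}(b/a)^{\gamma^2/2}$. These pairs contribute at most
\[
CN^{\gamma\theta}\sum_aa^2(b/a)^{\gamma^2/2}\lesssim N^{\gamma\theta-2\delta}\longrightarrow0 .
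\]
Thus $J\to1$ in $L^2$. With probability tending to one, some $z\in\Z\cap\D_0$ therefore has $\xi_z\ge\gamma\log(b/\ell)-\theta\log N$.

\emph{Step 4: the large scales.} We have $\sqrt\beta\,Y_z=\xi_z+\sqrt\beta\,Y(\psi_z^{b,R})$ and $Q(\psi_z^{b,R})=\delta\log N+O(1)$. By \eqref{laplace},
\[
\PP\big(\Reg(\Lambda),\ \sqrt\beta\,Y(\psi_z^{b,R})<-2\sqrt\delta\log N\big)\lesssim N^{-2}.
\]
After a union bound we conclude that, with probability tending to one,
\[
\max_{\Z\cap\D_0}Y_z\ge\big(\gamma(\tfrac12-\delta)-\theta-2\sqrt\delta-o(1)\big)L .
\]
Let $\gamma\uparrow2$ and $\delta\downarrow0$. \qed

\subsection{Proof of Proposition \ref{const}}\label{anchor}
Let
\[
\Xi=\frac12\iint_{x\ne y}\g(x-y)\,d\nu\,d\nu+\frac N4\log N,
\]
so that $H=\Xi+NX(\zeta)$ up to an additive constant. We quote the commutator estimate \cite[Theorem 1.1 and (1.11)]{RS24}, which in two dimensions goes back to \cite{LS18}. For every Lipschitz vector field $\psi$ and every configuration of distinct points,
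\begin{equation}\label{comm}
\mathsf A(\psi):=\frac12\iint_{x\ne y}\nabla\g(x-y)\cdot(\psi(x)-\psi(y))\,d\nu\,d\nu\quad\text{satisfies}\quad|\mathsf A(\psi)|\le C\|\nabla\psi\|_\infty(\Xi+CN).
\end{equation}

Let $\mathcal G$ be the event that $X\in\Reg(\Lambda)$ and $\max_id(x_i)\le d_N$. Its probability tends to one. By \eqref{fl} and approximation, $\nu(f)=o(N)$ uniformly on $\mathcal G$, for each continuous $f$ with compact support.

\begin{lem}\label{energy}
For each $\delta>0$ there is $C_\delta$ such that $\PP\big(\Xi>(C_\delta+2\delta/\beta)N\big)\to0$.
\end{lem}
\begin{proof}
Fix a large integer $k$. Cover $\Sigma$ by $O(N)$ squares of a grid of side $r$, ordered so that consecutive squares are adjacent. Sweep through them in order, cutting whenever a $\mu$-mass $k/N$ has accumulated. This partitions $\Sigma$ into $\lceil N/k\rceil$ sets $A_j$, with $k_j:=N\mu(A_j)\in\{1,\dots,k\}$ and $\sum_j\diam A_j\lesssim\sqrt N$.

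Under $\mu^{\otimes N}$, the event that each $A_j$ holds exactly $k_j$ points has probability
\[
N!\prod_j\frac{(k_j/N)^{k_j}}{k_j!}\ge(e\sqrt k)^{-\lceil N/k\rceil}\ge e^{-\delta N},
\]
if $k$ is large enough. Let $\mu_j$ be the normalized restriction of $\mu$ to $A_j$. Conditionally on this event, the mean of $X(\log\mu)$ is $N\int\mu\log\mu$. By concavity of the logarithm, the conditional mean of $\Xi$ is
\[
\frac N4\log N-\frac12\sum_jk_j\,\mathcal C(\mu_j,\mu_j)\le\frac12\sum_jk_j\log\big(\sqrt N\diam A_j\big)\le C_\delta N .
\]
Jensen's inequality now gives
\[
\int e^{-\beta(\Xi+NX(\zeta))}\,dX\ge\exp\Big(-N\int\mu\log\mu-\delta N-C_\delta\beta N\Big).
\]
On the other hand, let $\tilde\mu=\Delta V/2\pi$, which has mass $1+o(1)$ on $\{d\le d_N\}$. On $\mathcal G$ we have $X(\log\tilde\mu)=N\int\mu\log\mu+o(N)$. So $\mathcal G$ has Lebesgue measure at most $\exp(-N\int\mu\log\mu+o(N))$. Therefore $\PP(\mathcal G,\ \Xi>(C_\delta+2\delta/\beta)N)\le e^{-\delta N+o(N)}$.
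\end{proof}

Let $G$ be the Green function from the proof of Theorem \ref{cold}, so that $d\omega=\frac1{2\pi}\partial_{\mathbf n}G\,|dx|$ on $\partial\Omega$. Choose $\tilde G\in C^2(\R^2)$ equal to $G$ off $\Sigma$, and put $\varpi=\Delta\tilde G/2\pi$. Then $\varpi$ is continuous, is supported in $\Sigma$, and has integral $1$. Moreover $\tilde G+\g*\varpi$ is constant, so $\nu(\tilde G)=\int\ph\,\varpi$. Let $\psi\in C_c^1$ be a vector field equal to $\nabla\tilde G/\Delta V$ near $\Sigma$.

Substituting $X=N\mu+\nu$ in the first variation of $H$ gives
\[
\sum_i\psi(x_i)\cdot\nabla_{x_i}H=NX(\psi\cdot\nabla\zeta)-N\int\psi\cdot\nabla\ph\,d\mu+\mathsf A(\psi).
\]
The function $\tilde G-G$ is Lipschitz and supported in $\Sigma$, and $2\pi\mu\psi=\nabla(\tilde G-G)$. Hence $\int\psi\cdot\nabla\ph\,d\mu=-\nu(\tilde G)+X(G)$, and
\begin{equation}\label{ward}
\int\ph\,\varpi=\frac{X(\dv\psi)}{\beta N}+\frac{Y(\psi)}N-X(\psi\cdot\nabla\zeta-G)-\frac{\mathsf A(\psi)}N .
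\end{equation}
We show that each of the last three terms is $o_\PP(L+1/\beta)$.
\begin{itemize}
\item Let $t=\pm\beta^{-1/2}$. Since $\beta N\ge1$, Taylor's formula gives $\log\mathcal R_{t\psi/N}=-\beta tY(\psi)/N+O(1)$ for every configuration. By \eqref{cov}, $\E e^{\pm\sqrt\beta\,Y(\psi)/N}\lesssim1$. So $Y(\psi)/N=o_\PP(L)$.
\item The function $\psi\cdot\nabla\zeta-G$ vanishes on $\Sigma$, and is $O(d^{1+\alpha})$ near $\Sigma$ by \eqref{zeta}. Cover $\{0<d\le d_N\}$ by $O(1/d_N)$ disks of radius $2d_N$, and note that $\Lambda\lesssim Nd_N^2$. By Lemma \ref{count}(a), on $\mathcal G$ there are $O(Nd_N)$ particles outside $\Sigma$. So this term is $O(Nd_N^{2+\alpha})=o(1+1/\beta)$.
\item For the last term, combine \eqref{comm} with Lemma \ref{energy}, and recall that $L\to\infty$.
\end{itemize}
Finally, on $\mathcal G$ we have $X(\dv\psi)/N\to\int\dv\psi\,d\mu$. By Green's formula,
\[
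\int\dv\psi\,d\mu=\int_\Sigma\Big(\varpi-\frac1{2\pi}\nabla\tilde G\cdot\nabla\log\mu\Big)=1+\int_\Sigma\varpi\log\mu-\int\log\mu\,d\omega .
\]
Inserting this in \eqref{ward} completes the proof. \qed

\end{document}
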